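\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\FDP}{\textnormal{FDP}}
\newcommand{\FDR}{\textnormal{FDR}}
\newcommand{\SupFDR}{\textnormal{SupFDR}}
\newcommand{\StopFDR}{\textnormal{StopFDR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Online Benjamini-Hochberg under weak negative dependence:\\ a counterexample and a sharp $\log\log K$ penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online Benjamini-Hochberg (BH) procedure spreads its level $\alpha$ over a stream of hypotheses by means of weights. Fischer, Xu and Ramdas state that the expected supremum of its false discovery proportion is at most $\alpha(3.18+\log(\alpha^{-1}))$ when the null p-values are weakly negatively dependent, and they leave open whether $3.18$ can be reduced. We show that no finite constant is valid for all weights, and we determine what replaces it. For $K$ hypotheses and worst-case weights, the best constant is $\log\log K+O(1)$. For a fixed weight sequence, it is $h+O(\log(2+h))$, where $h$ is the entropy of the distribution of weight over binary orders of magnitude. If $h=\infty$, then at every level the false discovery rate can tend to one under the global null. The lower bounds use uniform null p-values that are exactly independent when they are all compared with any one threshold. On the positive side, the stated bound holds with the smaller constant $2.92$ for equal weights, and for arbitrary weights under negative lower orthant dependence.
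\end{abstract}

\tableofcontents

\section{Introduction}

Let hypotheses $H_1,H_2,\ldots$ arrive in sequence, with p-values $P_1,P_2,\ldots$. We write $I_0$ for the set of true hypotheses, so that $\PP(P_i\le s)\le s$ for $i\in I_0$ and $s\in[0,1]$. Fix a level $\alpha\in(0,1)$ and nonnegative weights $\gamma=(\gamma_t)_{t\in\NN}$ with sum one. At time $t$, the online BH procedure of Fischer, Xu and Ramdas \cite{FXR} rejects
\[
R_t=\{i\le t:P_i\le k_t^*\alpha\gamma_i\},\qquad
k_t^*=\max\bigl\{k\in\{0,\ldots,t\}:|\{i\le t:P_i\le k\alpha\gamma_i\}|\ge k\bigr\}.
\]
With $K$ equal weights, $R_K$ is the output of the BH procedure \cite{BH}. A central message of \cite{FXR} is that the guarantees of BH under positive, negative and arbitrary dependence carry over to the online version. In this paper we ask how far the guarantee under negative dependence can be improved. The answer depends on the weights, which cannot all be equal in an infinite stream.

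\subsection{Weak negative dependence and unequal weights}

\begin{definition}
The p-values are \emph{weakly negatively dependent within nulls} (WNDN) \cite{CRW,FXR} if
\begin{equation}\label{eq:neg}
\PP\Bigl(\bigcap_{i\in A}\{P_i\le s_i\}\Bigr)\le\prod_{i\in A}\PP(P_i\le s_i)
\end{equation}
for every finite $A\subseteq I_0$ whenever the thresholds $s_i\in[0,1]$ are all equal. They are \emph{negatively lower orthant dependent within nulls} (NODN) \cite{BSS} if \eqref{eq:neg} holds for arbitrary thresholds.
\end{definition}

Theorem~3.7 of \cite{FXR} is stated for WNDN p-values and arbitrary weights. Its proof uses a result quoted from \cite[Proposition~12]{CRW}: that the error bounds for the Simes test under WNDN also hold for the weighted Simes test. However, a weighted test compares different p-values with different thresholds, and WNDN says little about such comparisons. We will see that this step fails even when the WNDN inequalities are all equalities.

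\begin{definition}
A family of p-values is \emph{levelwise independent} if $\PP(\bigcap_{i\in A}\{P_i\le s\})=s^{|A|}$ for every finite set $A$ of its indices and every $s\in[0,1]$.
\end{definition}

Such p-values are uniform and WNDN. For each fixed $s$, the set $\{i:P_i\le s\}$ has the same law as for independent uniform p-values.

\subsection{Problem setup}

Write $[t]=\{1,\ldots,t\}$ and $\ell_t=\sum_{k\le t}1/k$. Let $\FDP(R)=|R\cap I_0|/(|R|\vee1)$, $\FDP_t=\FDP(R_t)$ and $\FDR_t=\EE[\FDP_t]$. Following \cite{XR,FXR}, we consider
\[
\SupFDR=\EE\Bigl[\sup_{t\in\NN}\FDP_t\Bigr],\qquad
\SupFDR^K=\EE\Bigl[\max_{t\le K}\FDP_t\Bigr],\qquad
\StopFDR=\sup_\tau\EE[\FDP_\tau],
\]
where $\tau$ ranges over stopping times. Clearly $\StopFDR\le\SupFDR$. Given a class of weights and distributions, the \emph{best constant} is the smallest $c$ for which online BH satisfies
\begin{equation}\label{eq:c}
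\SupFDR\le\alpha\bigl(c+\log(\alpha^{-1})\bigr)\quad\text{for all }\alpha\in(0,1)
\end{equation}
throughout the class. For a horizon $K$ we use $\SupFDR^K$ in \eqref{eq:c}. The value stated in \cite{FXR} under WNDN is $c=3.18$, and its possible improvement is raised in Section~3.3 there.

Our results depend on the weights through the following quantity.

\begin{definition}
For $j\ge0$, the $j$-th \emph{scale} is $S_j=\{i:2^{-j-1}<\gamma_i\le2^{-j}\}$. Its weight is $w_j=\sum_{i\in S_j}\gamma_i$. The \emph{scale entropy} of $\gamma$ is
\[
h(\gamma)=\sum_{j:\,w_j>0}w_j\log(1/w_j)\in[0,\infty].
\]
\end{definition}

The sequence $w=(w_j)$ also sums to one, so it has a scale entropy of its own. Explicitly, $h(w)$ is the entropy of $(\eta_a)_{a\ge0}$, where $\eta_a$ is the sum of those $w_j$ that lie in $(2^{-a-1},2^{-a}]$. By definition,
\begin{equation}\label{eq:eta}
h(\gamma)-\log2\le\sum_{a\ge0}\eta_a\,a\log2\le h(\gamma).
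\end{equation}
We will repeatedly use the standard fact that a distribution on the nonnegative integers with mean at most $M$ has entropy at most $1+\log(1+M)$. Together with \eqref{eq:eta}, it gives
\begin{equation}\label{eq:hw}
h(w)\le1+\log\bigl(1+h(\gamma)/\log2\bigr).
\end{equation}

\subsection{Our contributions}

We first give a general way to construct levelwise independent p-values that cross the thresholds of online BH together (Section~\ref{sec:teams}). It shows that, at every level $\alpha$, the FDR under WNDN can be arbitrarily close to one for suitable weights. Thus Proposition~3.6, Theorem~3.7 and the WNDN part of Proposition~3.8 in \cite{FXR} do not hold as stated.

Our main result describes the worst case for \emph{every} weight sequence (Section~\ref{sec:main}). Let $W(\alpha,\gamma)$ be the supremum of the SupFDR of online BH over all sets $I_0$ and all WNDN p-values. There is an absolute constant $C$ such that, whenever $h(\gamma)<\infty$,
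\[
1-e^{-\alpha(\log(\alpha^{-1})+h(\gamma)-2h(w)-C)}
\;\le\;W(\alpha,\gamma)\;\le\;
\alpha\bigl(\log(\alpha^{-1})+h(\gamma)+6.35\bigr).
\]
If $h(\gamma)=\infty$, then $W(\alpha,\gamma)=1$ for every $\alpha$. So online BH has a nontrivial guarantee under WNDN exactly when its weights have finite scale entropy. Table~\ref{tab:summary} lists the best constants that we obtain, including two cases in which $3.18$ is valid and can be lowered.

\begin{table}[h!]
\centering
\begin{tabular}{l|l|l}
Assumption & Weights & Best constant in \eqref{eq:c}\\ \hline
NODN & arbitrary & at most $2.92$ (Sec.~\ref{sec:upper})\\
WNDN & equal & at most $2.92$ (Sec.~\ref{sec:upper})\\
WNDN & at most $m$ positive values & in $[\log m,\ \log m+2.92]$ (Secs.~\ref{sec:m}, \ref{sec:upper})\\
WNDN & arbitrary, horizon $K\ge4$ & $\log\log K+O(1)$ (Sec.~\ref{sec:K})\\
WNDN & fixed, $h(\gamma)<\infty$ & $h(\gamma)+O(\log(2+h(\gamma)))$ (Sec.~\ref{sec:lower})\\
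WNDN & fixed, $h(\gamma)=\infty$ & $\infty$ (Sec.~\ref{sec:lower})\\ \hline
\end{tabular}
\caption{Guarantees for online BH under negative dependence. All implied constants are absolute.}
\label{tab:summary}
\end{table}

\section{Levelwise independent p-values}\label{sec:teams}

In Hommel's worst case for the Simes test \cite{Hommel}, $k$ p-values fall below the $k$-th threshold together. We would like to imitate this without creating dependence at any common threshold. The idea is that two p-values may share a source of randomness, provided that there is no threshold at which it matters for both.

\subsection{The team construction}

Let $J$ be a finite set of indices with positive weights, and let $n\in\NN$ satisfy $n\alpha\gamma_i\le1$ for all $i\in J$. We generate $(P_i)_{i\in J}$ as follows.

\begin{enumerate}
\item Declare each $i\in J$ \emph{active}, independently, with probability $n\alpha\gamma_i$.
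\item For each \emph{round} $k\in[n]$, partition the active indices into \emph{teams}. The partitions are deterministic functions of the active set, and must satisfy
\begin{equation}\label{eq:sep}
\bigl((k-1)\gamma_i,\,n\gamma_i\bigr]\cap\bigl((k-1)\gamma_{i'},\,n\gamma_{i'}\bigr]=\emptyset
\quad\text{if $i\ne i'$ are teammates in round $k$.}
\end{equation}
\item In round $k$, each team tosses one coin with probability $1/(n-k+1)$ of heads. Given the active set, all coins are independent. For active $i$, let $L_i\in[n]$ be the first round in which the team containing $i$ shows heads. An index remains in its teams for the later rounds.
\item Take independent uniform variables $V_i$ on $(0,1]$, independent of the above, and set
\[
P_i=\begin{cases}(L_i-1+V_i)\,\alpha\gamma_i,& i\text{ active},\\
n\alpha\gamma_i+(1-n\alpha\gamma_i)V_i,&\text{otherwise.}\end{cases}
\]
\end{enumerate}

\begin{proposition}\label{prop:teams}
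The p-values $(P_i)_{i\in J}$ are levelwise independent. If a team shows heads in round $k$, then $P_i\le k\alpha\gamma_i$ for all of its members.
\end{proposition}

\begin{proof}
The second claim holds because these members have $L_i\le k$. For the first, condition on the active set. The coins seen by a single active index are independent, so $L_i$ is uniform on $[n]$. Hence $P_i$ is conditionally uniform on $(0,n\alpha\gamma_i]$ if $i$ is active, and on $(n\alpha\gamma_i,1]$ if not. In particular, it is unconditionally uniform.

Fix $s\in(0,1]$. If $i$ is inactive, the event $\{P_i\le s\}$ depends only on $V_i$. If $i$ is active and $s>n\alpha\gamma_i$, the event is certain. In the remaining case it depends only on $V_i$ and on the coins seen by $i$ in the rounds $k\le\lceil s/(\alpha\gamma_i)\rceil$. For each of these rounds,
\[
s/\alpha\in\bigl((k-1)\gamma_i,\,n\gamma_i\bigr].
\]
By \eqref{eq:sep}, no coin is used by two different indices. The events $\{P_i\le s\}$ are therefore conditionally independent. The conditional probability of the $i$-th event depends only on whether $i$ is active. Averaging over the independent activations proves the claim.
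\end{proof}

\subsection{From teams to false discoveries}

For a set $A$ of indices, let $N_A(x)=|\{i\in A:P_i\le x\gamma_i\}|$. Under the global null, a team of size $k$ that shows heads in round $k$ forces $\FDP_t=1$ once its members have arrived. Smaller teams can be completed with non-nulls, as in \cite{Su} and \cite[Theorem~3.5]{FXR}. We say that a stream is \emph{padded after $K_0$} if $I_0=[K_0]$ and $P_t=0$ for all $t>K_0$.

\begin{lemma}\label{lem:stop}
For a stream padded after $K_0$ and any $n\in\NN$, there is a stopping time $\tau\le K_0+n$ at which online BH satisfies
\[
\FDP_\tau\ge\max_{k\le n}\frac{N_{[K_0]}(k\alpha)\wedge k}{k}.
\]
\end{lemma}

\begin{proof}
Let $k$ be the smallest maximizer, $b=N_{[K_0]}(k\alpha)\wedge k$ and $\tau=K_0+k-b$. This is a stopping time, since $\tau\ge K_0$ is known at time $K_0$. At least $k$ indices $i\le\tau$ have $P_i\le k\alpha\gamma_i$, so $|R_\tau|\ge k$. Only $k-b$ non-nulls have arrived, so $\FDP_\tau\ge b/k$.
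\end{proof}

\subsection{A counterexample with $m$ distinct weights}\label{sec:m}

The construction is simplest when the distinct weights are very far apart.

\begin{theorem}\label{thm:m}
Let $\alpha\in(0,1)$, $m\in\NN$ and $\varepsilon>0$. There are $K_0\in\NN$, weights supported on $[K_0]$ with $m$ distinct positive values, and levelwise independent null p-values $P_1,\ldots,P_{K_0}$ for which online BH has
\[
\FDR_{K_0}\ge1-e^{-\alpha\ell_m}-\varepsilon.
\]
If the stream is padded after $K_0$, then also $\StopFDR\ge\alpha e^{-\alpha\ell_m}\log(m/\alpha)-\varepsilon$.
\end{theorem}

\begin{proof}
Let $n\ge m\vee2$. For $g\in[m]$, take a group of $n^g$ hypotheses of weight $1/(mn^g)$ each. Then $n\alpha\gamma_i\le1$, and indices from different groups satisfy \eqref{eq:sep} in every round $k\ge2$. The number of active indices in each group is binomial with mean $n\alpha/m$. If $M$ is the smallest of these $m$ numbers, then $M/n\to\alpha/m$ in probability as $n\to\infty$.

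List $mM$ active indices by cycling through the groups. In round $k$, cut this list into $\lfloor mM/b_k\rfloor$ consecutive \emph{full teams} of size $b_k=k\wedge m$, and make all other active indices singletons. Since $b_1=1$ and no team meets a group twice, Proposition~\ref{prop:teams} applies.

For fixed $k$, the conditional probability that no full team shows heads in round $k$ converges in probability to $e^{-\alpha/b_k}$. Let $\kappa$ be the first round in which a full team shows heads, with $\kappa=\infty$ if there is none. The rounds are conditionally independent, so
\[
\PP(\kappa\le m)\to1-e^{-\alpha\ell_m},\qquad
\PP(\kappa=k)\to(e^{\alpha/b_k}-1)\,e^{-\alpha\sum_{l\le k}1/b_l}
\ge\frac{\alpha}{b_k}\,e^{-\alpha\ell_m-\alpha k/m}.
\]
On $\{\kappa\le m\}$ we have $b_\kappa=\kappa$, which gives the first claim. For the second, Lemma~\ref{lem:stop} gives $\FDP_\tau\ge b_\kappa/\kappa$ on $\{\kappa<\infty\}$. By Fatou's lemma,
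\[
\liminf_{n\to\infty}\StopFDR\ge\alpha e^{-\alpha\ell_m}\sum_{k\ge1}\frac{e^{-\alpha k/m}}k
=\alpha e^{-\alpha\ell_m}\log\frac1{1-e^{-\alpha/m}}\ge\alpha e^{-\alpha\ell_m}\log\frac m\alpha.\qedhere
\]
\end{proof}

Letting $\alpha\to0$ shows that the best constant for $m$ distinct positive weights is at least $\log m$. This exceeds $3.18$ for $m\ge25$. Letting $m\to\infty$ shows that the FDR can approach one at any fixed level.

\begin{example}
Under the global null, $\FDR_{K_0}$ is the type I error of the weighted Simes test \cite{HL}. For equal weights and $\alpha=0.05$, Theorem~2 of \cite{CRW} bounds this error by $\alpha+2\alpha^2+6\alpha^3<0.056$. With only two distinct weights it can exceed $0.072$, because $1-e^{-0.075}>0.072$.
\end{example}

The same example affects LOND \cite{JM} and the version of TOAD \cite{Fisher} without reshaping. Both procedures keep their rejections, and both reject $H_t$ on arrival if $P_t\le\alpha\gamma_t(|R_{t-1}|+1)$. Neither rejects a hypothesis with weight zero and a positive p-value.

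\begin{corollary}
For all $\alpha,\varepsilon\in(0,1)$ there are weights, WNDN p-values and a time $K$ such that LOND, and TOAD without reshaping and with any deadlines, have $\FDR_K\ge1-2\varepsilon$ at level $\alpha$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:m} at level $\varepsilon\alpha$, with $m$ large. We obtain $K_0$ nulls such that, with probability at least $1-\varepsilon$, there is a $k\in[K_0]$ for which at least $k$ of them have $P_i\le k\varepsilon\alpha\gamma_i$. On this event, take the smallest such $k$.

Place $K_0$ non-nulls of weight zero in front of the nulls. On the event, give $\lceil\varepsilon k\rceil-1$ of them the p-value $0$. All other non-null p-values are $1$. This is permitted because WNDN does not restrict the non-nulls. On the event, both procedures reject at least $k$ nulls and at most $\varepsilon k$ non-nulls. Hence $\FDR_{2K_0}\ge(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$.
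\end{proof}

\section{The worst-case SupFDR of online BH}\label{sec:main}

\subsection{SupFDR control for finite scale entropy}\label{sec:upper}

A finite set $R$ is \emph{self-consistent} \cite{BR,FXR} if $P_i\le\alpha\gamma_i|R|$ for all $i\in R$. Let $\Rcal(\alpha)$ be the collection of these sets. WNDN remains useful among hypotheses of comparable weight, so we bound the false discoveries one scale at a time. The following lemma is proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:group}
Let $A\subseteq I_0$ be a finite set of indices with positive weights, whose total weight is at most $v\in(0,1]$. Let $\rho\ge1$ and $\alpha\le0.3/\rho$. Suppose that
\begin{equation}\label{eq:tail}
\PP(N_A(x)\ge r)\le(\rho vx)^r/r!\qquad\text{for all }x>0\text{ and integers }r\ge2.
\end{equation}
Then, with $c_\rho=4.122\rho-\log(10\rho/3)$,
\[
\EE\Bigl[\sup_{x\ge\alpha}\frac{N_A(x)}x\Bigr]\le v\Bigl(c_\rho+\log\frac1{\alpha v}\Bigr).
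\]
\end{lemma}

\begin{proposition}\label{prop:upper}
For every $\alpha\in(0,1)$, the bound
\[
\EE\Bigl[\sup_{R\in\Rcal(\alpha)}\FDP(R)\Bigr]\le\alpha\bigl(c+\log(\alpha^{-1})\bigr)
\]
holds in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item The p-values are WNDN and $c=6.35+h(\gamma)$.
\item The p-values are WNDN, the weights take at most $m$ positive values, and $c=2.92+\log m$.
\item The p-values are NODN and $c=2.92$.
\end{enumerate}
\end{proposition}

\begin{proof}
By monotone convergence, it suffices to treat subsets of $[K]$. Nulls of weight zero almost surely belong to no self-consistent set. We divide the indices of positive weight into groups, with total weights $v_1,v_2,\ldots$. In case (i), use the nonempty scales and $\rho=2$. In case (ii), use the sets of equal weight and $\rho=1$. In case (iii), use a single group and $\rho=1$. If $\alpha>0.3/\rho$, the claimed bound exceeds one, so assume otherwise.

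Let $A_g$ be the intersection of group $g$ with $I_0\cap[K]$. In cases (i) and (ii), if $A_g$ is nonempty, its largest weight $u$ satisfies $|A_g|u\le\rho v_g$. A union bound and WNDN at the common threshold $(xu)\wedge1$ give
\[
\PP(N_{A_g}(x)\ge r)\le\binom{|A_g|}r(xu)^r\le\frac{(\rho v_gx)^r}{r!}.
\]
In case (iii), the same probability is at most $\sum_{B\subseteq A_1,\,|B|=r}\prod_{i\in B}(x\gamma_i)\le x^r/r!$. So \eqref{eq:tail} always holds.

Every nonempty self-consistent $R\subseteq[K]$ satisfies
\[
\FDP(R)\le\sum_g\frac{N_{A_g}(\alpha|R|)}{|R|}\le\alpha\sum_g\sup_{x\ge\alpha}\frac{N_{A_g}(x)}x.
\]
By Lemma~\ref{lem:group}, the right side has expectation at most $\alpha(c_\rho+\sum_gv_g\log(1/v_g)+\log(\alpha^{-1}))$. The entropy term is $h(\gamma)$ in case (i), at most $\log m$ in case (ii), and zero in case (iii). Finally, $c_1<2.92$ and $c_2<6.35$.
\end{proof}

Online BH, LOND and TOAD without reshaping only report self-consistent sets \cite[Section~3.3]{FXR}, which yields the following guarantee.

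\begin{theorem}\label{thm:upper}
Online BH, LOND and TOAD without reshaping satisfy $\SupFDR\le\alpha(c+\log(\alpha^{-1}))$ in each of the three cases of Proposition~\ref{prop:upper}.
\end{theorem}

\begin{example}
The simulations in \cite{FXR} use $\gamma_t=(1-q)q^{t-1}$. The scale of $t$ exceeds that of $1$ by at most $1+(t-1)\log_2(1/q)$. This quantity has mean at most $1+1/\log2$ under $\gamma$. Hence $h(\gamma)<2.24$, and \eqref{eq:c} holds under WNDN with $c=8.6$ for every $q\in(0,1)$.

In general, Gibbs' inequality gives $h(\gamma)\le\sum_jw_j\log((j+1)(j+2))$. So $h(\gamma)$ is finite for polynomially decaying weights, and also for $\gamma_t\asymp1/(t\log^2t)$. In contrast, let $\gamma_t\propto1/(t\log t\,(\log\log t)^2)$ for $t\ge3$. Then $w_j\asymp1/(j\log^2j)$ for large $j$, and $h(\gamma)=\infty$.
\end{example}

\subsection{A lower bound for every weight sequence}\label{sec:lower}

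The preceding proof adds up the worst cases of all scales. Our main result shows that this loses little, whatever the weights are.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for every $\alpha\in(0,1)$ and every weight sequence $\gamma$, some levelwise independent sequence $(P_t)_{t\in\NN}$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $h(\gamma)=\infty$ and all hypotheses are null, then online BH has $\FDR_t\to1$ as $t\to\infty$.
\item If $h(\gamma)<\infty$, keep $P_1,\ldots,P_{K_0}$ and pad the stream after $K_0$. Then online BH has
\[
\liminf_{K_0\to\infty}\StopFDR\ge1-\exp\bigl\{-\alpha\bigl(\log(\alpha^{-1})+h(\gamma)-2h(w)-C\bigr)\bigr\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Unlike in Theorem~\ref{thm:m}, we cannot choose the weights to be far apart. However, \eqref{eq:sep} only asks that teammates in round $k$ be about $\log_2(n/k)$ scales apart. We therefore let the teams grow with $k$. They are large enough that the errors from different rounds add up, and small enough that few active indices are left over.

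\begin{corollary}
Fix $\gamma$. If $h(\gamma)=\infty$, then $W(\alpha,\gamma)=1$ for every $\alpha\in(0,1)$. Otherwise, the best constant $c(\gamma)$ under WNDN satisfies
\[
h(\gamma)-2h(w)-C\le c(\gamma)\le h(\gamma)+6.35,
\]
and consequently $c(\gamma)=h(\gamma)+O(\log(2+h(\gamma)))$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:lower}(i), and the upper bound from Theorem~\ref{thm:upper}. For the lower bound, use $1-e^{-u}\ge u-u^2/2$ for $u\ge0$ in Theorem~\ref{thm:lower}(ii), and let $\alpha\to0$. The last claim follows from \eqref{eq:hw}.
\end{proof}

\subsection{The sharp penalty for $K$ hypotheses}\label{sec:K}

Let $W_K(\alpha)$ be the supremum of $\SupFDR^K$ of online BH over all weights, all sets $I_0$ and all WNDN p-values. For this quantity we can choose weights with $h(w)=0$, which determines the best constant up to a bounded additive error.

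\begin{theorem}\label{thm:K}
For all $K\in\NN$ and $\alpha\in(0,1)$,
\[
W_K(\alpha)\le\alpha\bigl(7.35+\log(1+\log_2K)+\log(\alpha^{-1})\bigr).
\]
If $K\ge4\vee\alpha^{-2}$, then
\[
W_K(\alpha)\ge1-\exp\bigl\{-\alpha\bigl(\log(\alpha^{-1})+\log\log K-C-2\bigr)\bigr\}.
\]
In particular, the best constant for horizon $K\ge4$ is $\log\log K+O(1)$.
\end{theorem}

\begin{proof}
For the upper bound, move all weight after time $K$ to the first $K$ hypotheses. Self-consistent subsets of $[K]$ remain self-consistent. The new weights satisfy
\[
\sum_jjw_j\le\sum_{i\le K}\gamma_i\log_2(1/\gamma_i)\le\log_2K.
\]
Thus $h(\gamma)\le1+\log(1+\log_2K)$, and Proposition~\ref{prop:upper} applies.

For the lower bound, let $m$ be the largest power of two with $m\le(\log_2K)/2$. For $g=0,\ldots,m-1$, take $2^g$ nulls of weight $2^{-g}/m$, and pad the stream after $K_0=2^m-1$. There are $m$ nonempty scales, each of weight $1/m$. Hence $h(w)=0$ and $h(\gamma)=\log m\ge\log\log K-2$.

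For these weights, the construction in Appendix~\ref{app:lower} has a single class and $n=\lfloor m/\alpha\rfloor$ rounds. Lemma~\ref{lem:stop} gives a stopping time with $\FDP_\tau\ge Y$, where $Y$ is the variable bounded in \eqref{eq:EY}. It lies within the horizon, because
\[
\tau\le K_0+n\le(1+m)\sqrt K\le2^m\sqrt K\le K.
\]
The lower bound now follows from \eqref{eq:EY}. For the last claim, take $\alpha=K^{-1/2}$. Replacing $1-e^{-u}$ by $u$ then costs only $O(K^{-1/2}\log^2K)$ in the constant.
\end{proof}

\section{Related literature}

We group the closest results by the dependence assumption or construction involved.

\textbf{Negative dependence.}\quad Chi, Ramdas and Wang \cite{CRW} proved dimension-free bounds for the Simes test and BH under weak negative dependence, and the constant $3.18$ is theirs. Their unweighted results are unaffected by our examples, as is the recent improvement of their corrected BH procedure by Ramdas \cite{Ramdas}. The union bound behind \eqref{eq:tail} comes from \cite{CRW}. We reduce the constant by counting only the first order statistic to cross a level. Lyu and Wang \cite{LW} use a related first-crossing argument to sharpen the Simes bound under the stronger assumption of nonpositive Gaussian correlations.

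\textbf{Arbitrary dependence.}\quad The harmonic factor $\ell_K$ is due to Hommel \cite{Hommel} for the Simes test and to Benjamini and Yekutieli \cite{BY} for BH, where Guo and Rao \cite{GR} proved its sharpness. Our teams imitate their extremal events. The new difficulty is to preserve independence at every common threshold. A $\log\log K$ correction for the unweighted Simes test arises in \cite{Eproc} under a different assumption, namely for p-values derived from e-processes in a common filtration.

\textbf{FDR at stopping times.}\quad The SupFDR was introduced by Xu and Ramdas \cite{XR}. The term $\alpha\log(\alpha^{-1})$ originates in Su's FDR-linking theorem \cite{Su}, and \cite[Theorem~3.5]{FXR} shows that online BH needs it even under independence. We are not aware of an earlier lower bound under WNDN that grows with the horizon or with the spread of the weights. Xu, Fischer and Ramdas \cite{XFR} improve the power of procedures that control the SupFDR under arbitrary dependence. Our examples do not affect guarantees of that kind.

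\textbf{Diagonal sections of copulas.}\quad Levelwise independence says that every margin has the same diagonal section as the independence copula. It is classical that a diagonal section need not determine a copula; see, for example, Fredricks and Nelsen \cite{FN}. Proposition~\ref{prop:teams} uses this freedom in all margins at once.

\section{Conclusion}

Under weak negative dependence, BH and online BH have different worst cases. Equal weights allow the constant $2.92$. Unequal weights add their scale entropy, up to lower-order terms, and with $K$ hypotheses the best constant is $\log\log K+O(1)$.

This penalty grows very slowly. Our examples with large FDR need a very large number of hypotheses, and the constant $C$ in our proof is far from optimized. The geometric weights used in \cite{FXR} retain a guarantee with $c=8.6$. All weights retain one with $c=2.92$ under NODN, which covers negative association and one-sided tests with nonpositive Gaussian correlations \cite{CRW}. We do not determine the exact constant under NODN, or the second-order term of $c(\gamma)$ for general weights.

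\appendix

\section{Omitted proofs}

Section~\ref{app:upper} proves the bound for a single group of hypotheses. Section~\ref{app:lower} constructs the teams for an arbitrary weight sequence and proves the lower bound.

\subsection{Proof of Lemma~\ref{lem:group}}\label{app:upper}

Assume that $A$ is nonempty. Let $Q_{(1)}\le\cdots\le Q_{(|A|)}$ be the ordered values of $P_i/\gamma_i$, $i\in A$, and put $Z_r=r/(Q_{(r)}\vee\alpha)$. Then $\sup_{x\ge\alpha}N_A(x)/x\le\max_rZ_r$. Also $Z_{r-1}\ge(1-1/r)Z_r$. So if $r$ is the first index with $Z_r>y$, then either $r=1$ or $(1-1/r)Z_r\le y<Z_r$. Integrating over $y>\lambda:=10\rho v/3$ gives
\[
\max_rZ_r\le\lambda+(Z_1-\lambda)_++\sum_{r\ge2}g_r(Z_r),\qquad
g_r(z)=(z-\lambda)_+-\bigl((1-1/r)z-\lambda\bigr)_+.
\]

We have $Z_1\le1/\alpha$ and $\lambda\le1/\alpha$, and a union bound gives $\PP(Z_1>z)\le v/z$. Hence
\[
\EE[(Z_1-\lambda)_+]\le v\log\frac1{\alpha\lambda}=v\Bigl(\log\frac1{\alpha v}-\log\frac{10\rho}3\Bigr).
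\]
For $r\ge2$, assumption \eqref{eq:tail} gives $\PP(Z_r>z)\le(\rho vr/z)^r/r!$. The derivative of $g_r$ is $0$ below $\lambda$, is $1$ between $\lambda$ and $\lambda r/(r-1)$, and is $1/r$ afterwards. Since it is nonnegative,
\[
\EE[g_r(Z_r)]\le\frac{(\rho vr)^r}{r!}\int_\lambda^\infty\frac{g_r'(z)}{z^r}\,dz=\rho v\,u_r,\qquad
u_r=\frac{r^r}{r!}\cdot\frac{1-(1-1/r)^r}{r-1}\cdot0.3^{\,r-1}.
\]
The middle factor of $u_r$ decreases in $r$, so $u_{r+1}/u_r\le0.3e<0.82$. The terms $u_2,\ldots,u_7$ are at most
\[
0.45,\quad0.1425,\quad0.06563,\quad0.03546,\quad0.02095,\quad0.01311.
\]
Therefore $\sum_{r\ge2}u_r\le0.72765+0.01311\cdot0.82/0.18<0.788$. As $10/3+0.788<4.122$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: the teams.}
Let \emph{class} $a$ consist of the scales $j$ with $w_j\in(2^{-a-1},2^{-a}]$. It contains finitely many hypotheses, of total weight $\eta_a$. We run the team construction independently in each nonempty class, and give hypotheses of weight zero independent uniform p-values. An independent union of levelwise independent families is levelwise independent, so it suffices to check the conditions of Proposition~\ref{prop:teams} within a class.

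Fix a nonempty class $a$, and write $\eta=\eta_a$, $\mu=2^a\eta$ and $n=\lfloor2^a/\alpha\rfloor$. Then
\begin{equation}\label{eq:n}
n\ge2^a,\qquad n\ge\frac{2^a}{2\alpha},\qquad\frac\mu n\le2\alpha\eta,\qquad
n\alpha w_j\le1\ \text{ for each scale $j$ of the class.}
\end{equation}
In particular, $n\alpha\gamma_i\le1$ throughout the class. For $k\in[n]$, set
\[
b_k=k\wedge\bigl\lceil\mu\sqrt{k/n}\,\bigr\rceil,\qquad d_k=\lceil\log_2(n/k)\rceil+2.
\]
In round $k$, select the first $d_k$ active indices of each scale, or all of them if there are fewer. Give the $r$-th selected index of scale $j$ the color $(j\bmod d_k,\,r)$. Within each of the at most $d_k^2$ colors, form as many \emph{full teams} of size $b_k$ as possible, in order of the indices. All other active indices are singletons.

Condition \eqref{eq:sep} is void in round $1$, because $b_1=1$. In a round $k\ge2$, two indices $i,i'$ of the same color lie at least $d_k$ scales apart. If $\gamma_{i'}<\gamma_i$, this gives
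\[
n\gamma_{i'}\le n2^{1-d_k}\gamma_i\le(k/2)\gamma_i\le(k-1)\gamma_i,
\]
which implies \eqref{eq:sep}.

Let $Y$ be the supremum of $b_k/k$ over all classes and all rounds $k$ in which a full team of that class shows heads. Set $Y=0$ if there is no such round.

\paragraph{Step 2: the probability that no full team shows heads.}
For class $a$ and $y\in(0,1]$, define $B_a(y)=\{k\in[n]:b_k\ge yk\}$ and
\[
\sigma_a(y)=\sum_{k\in B_a(y)}\frac1{b_k},\qquad
\delta_a(y)=\sum_{k\in B_a(y)}\frac{\varepsilon_k}{b_k}+\frac{\sigma_a(y)^2}n,\qquad
\varepsilon_k=3d_k^2\sqrt{k/n}.
\]
We claim that
\begin{equation}\label{eq:nohead}
\PP\bigl(\text{no full team of class $a$ shows heads in a round of }B_a(y)\bigr)
\le e^{-\alpha\eta(\sigma_a(y)-\delta_a(y))}.
\end{equation}

Let $A_j$ be the number of active indices in scale $j$, and $T_k$ the number of full teams in round $k$. Each color leaves at most $b_k-1$ selected indices over, so
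\[
b_kT_k\ge\sum_j(A_j\wedge d_k)-d_k^2(b_k-1).
\]
Moreover, $(b_k-1)/n\le2\alpha\eta\sqrt{k/n}$ by \eqref{eq:n}. Each coin shows heads with probability at least $1/n$. Given the active set, the probability in \eqref{eq:nohead} is therefore at most
\begin{equation}\label{eq:cond}
\exp\Bigl(-\frac1n\sum_{k\in B_a(y)}T_k\Bigr)\le
\exp\Bigl(-\sum_jX_j+2\alpha\eta\sum_{k\in B_a(y)}\frac{d_k^2\sqrt{k/n}}{b_k}\Bigr),
\end{equation}
where $X_j=n^{-1}\sum_{k\in B_a(y)}(A_j\wedge d_k)/b_k$.

The $X_j$ are independent and nonnegative, so
\[
\EE\bigl[e^{-\sum_jX_j}\bigr]\le\exp\Bigl(-\sum_j\EE[X_j]+\frac12\sum_j\EE[X_j^2]\Bigr).
\]
Each $A_j$ is a sum of independent Bernoulli variables, with $\EE[A_j]=n\alpha w_j\le1$. Thus $\EE[A_j^2]\le2\EE[A_j]$, and for every $d\in\NN$,
\[
\EE[(A_j-d)_+]\le\EE\binom{A_j}{d+1}\le\frac{(\EE[A_j])^{d+1}}{(d+1)!}\le2^{-d}\,\EE[A_j].
\]
Using $2^{-d_k}\le k/n$, $X_j\le A_j\sigma_a(y)/n$ and $\sum_j\EE[A_j]=n\alpha\eta$, we obtain
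\[
\sum_j\EE[X_j]\ge\alpha\eta\sum_{k\in B_a(y)}\frac{1-k/n}{b_k},\qquad
\frac12\sum_j\EE[X_j^2]\le\alpha\eta\,\frac{\sigma_a(y)^2}n.
\]
Since $k/n\le d_k^2\sqrt{k/n}$, taking expectations in \eqref{eq:cond} proves \eqref{eq:nohead}.

\paragraph{Step 3: four deterministic estimates.}
There is an absolute constant $C_0$ such that, for every nonempty class and every $y\in(0,1]$,
\begin{align}
0\le\sigma_a(y)-\sigma_a(1)&\le5/y,\label{eq:e1}\\
\sigma_a(1)&\ge\log(\alpha2^a\eta^2),\label{eq:e2}\\
\sigma_a(1)+\int_\alpha^1\bigl(\sigma_a(y)-\sigma_a(1)\bigr)\,dy&\ge\log(2^a\eta^2/\alpha)-2,\label{eq:e3}\\
\delta_a(1)+\int_\alpha^1\delta_a(y)\,dy&\le C_0.\label{eq:e4}
\end{align}
To prove them, we use $\sum_{k\le x}k^{-1/2}\le2\sqrt x$ and $\sum_{k\le x}k^{-1}\ge\log x$, which hold for all $x>0$.

The rounds counted in \eqref{eq:e1} satisfy $yk\le b_k<k$. Those with $b_k=1$ have $k\le1/y$ and contribute at most $1/y$. Those with $b_k\ge2$ satisfy $\mu\sqrt{k/n}\le b_k\le2\mu\sqrt{k/n}$. Hence they have $k\le4\mu^2/(ny^2)$ and $1/b_k\le\sqrt n/(\mu\sqrt k)$, and they contribute at most $4/y$.

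For \eqref{eq:e2}, note that $\alpha2^a\eta^2\le n\wedge(\mu^2/n)$, and that $b_k=k$ in every round $k\le\mu^2/n$.

The left side of \eqref{eq:e3} equals
\[
\sum_{k:\,b_k=k}\frac1k+\sum_{k:\,b_k<k}\Bigl(\frac1k-\frac\alpha{b_k}\Bigr)_+.
\]
Put $x=2^a\eta^2/\alpha$, so that $\lfloor x\rfloor\le n$ and $\alpha^2n/\mu^2\le1/x$. If $b_k<k$, then $\alpha/b_k\le\alpha\sqrt n/(\mu\sqrt k)\le(kx)^{-1/2}$. The last display is therefore at least $\sum_{k\le x}(k^{-1}-(kx)^{-1/2})\ge\log x-2$.

For \eqref{eq:e4}, we treat the two terms of $\delta_a$ separately. The first contributes at most $2\sum_{k\le n}\varepsilon_k/k$. A round with $\lceil\log_2(n/k)\rceil=r$ has $k<2^{1-r}n$. Grouping the rounds by $r$ gives
\[
\sum_{k\le n}\frac{\varepsilon_k}k=3\sum_{k\le n}\frac{d_k^2}{\sqrt{kn}}\le6\sum_{r\ge0}(r+2)^2\,2^{(1-r)/2},
\]
which is a finite absolute constant. For the second term, $b_k\le\lceil\mu\rceil\le2^a$ implies
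\begin{equation}\label{eq:s1}
\sigma_a(1)\le\ell_{2^a}\le\min\{1+a\log2,\ 2\cdot2^{a/2}\}.
\end{equation}
With \eqref{eq:e1}, this gives $\sigma_a(y)\le7\cdot2^{a/2}/y$. By \eqref{eq:n}, $\sigma_a(y)^2/n\le98\alpha/y^2$, so the second term contributes at most $98$.

\paragraph{Step 4: combining the classes.}
Let $\Lambda(y)=\alpha\sum_a\eta_a\sigma_a(y)$ and $\Delta(y)=\alpha\sum_a\eta_a\delta_a(y)$, with sums over the nonempty classes. By \eqref{eq:e4},
\[
\Delta(1)+\int_\alpha^1\Delta(y)\,dy\le C_0\alpha.
\]
As $\Delta$ is nonincreasing, it is finite on $(\alpha,1]$. Let $G_y$ be the event that the event in \eqref{eq:nohead} occurs for every class. Then $\{Y<y\}\subseteq G_y\subseteq G_1$ for $y\in(0,1]$. Independence of the classes gives
\begin{equation}\label{eq:G}
\PP(G_y)\le e^{-\Lambda(y)+\Delta(y)},\qquad y\in(\alpha,1].
\end{equation}

Suppose first that $h(\gamma)=\infty$. By \eqref{eq:eta}, $\sum_aa\eta_a=\infty$. The classes with $\eta_a<2^{-a/4}$ contribute a finite amount to this sum. All other classes have $\sigma_a(1)\ge(a/2)\log2-\log(\alpha^{-1})$, by \eqref{eq:e2}. Hence $\Lambda(1)=\infty$ and $\PP(G_1)=0$. Almost surely, then, some team of size $k$ shows heads in round $k$. By Proposition~\ref{prop:teams}, $R_t$ is nonempty once that team has arrived. Under the global null this gives $\FDR_t\to1$, proving (i).

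Now suppose that $h(\gamma)<\infty$. Then $\Lambda(1)<\infty$, by \eqref{eq:eta} and \eqref{eq:s1}. Put $D(y)=\Lambda(y)-\Lambda(1)$. By \eqref{eq:e1}, $0\le D(y)\le5\alpha/y$, so $\frac12\int_\alpha^1D(y)^2\,dy\le13\alpha$. For every $y\in(0,1]$ we have $\PP(Y<y)\le\PP(G_1)\le e^{-\Lambda(1)+\Delta(1)}$. For $y>\alpha$, we also use \eqref{eq:G} at $y$ and $\Delta(1)\ge0$ to get
\begin{align*}
\PP(Y<y)&\le e^{-\Lambda(1)+\Delta(1)}\min\{1,e^{-D(y)+\Delta(y)}\}\\
&\le e^{-\Lambda(1)+\Delta(1)}\bigl(1-D(y)+D(y)^2/2+\Delta(y)\bigr).
\end{align*}
The second inequality holds because $z\mapsto\min\{1,e^z\}$ is $1$-Lipschitz and $e^{-D}\le1-D+D^2/2$. Integrating over $y\in(0,1]$ and using $1+z\le e^z$ yields
\[
1-\EE[Y]\le\exp\Bigl(-\Lambda(1)-\int_\alpha^1D(y)\,dy+(C_0+13)\alpha\Bigr).
\]
By \eqref{eq:e3} and \eqref{eq:eta},
\begin{align*}
\Lambda(1)+\int_\alpha^1D(y)\,dy
&\ge\alpha\sum_a\eta_a\bigl(\log(\alpha^{-1})+a\log2-2\log(1/\eta_a)-2\bigr)\\
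&\ge\alpha\bigl(\log(\alpha^{-1})+h(\gamma)-2h(w)-3\bigr).
\end{align*}
With $C=C_0+16$, we conclude that
\begin{equation}\label{eq:EY}
\EE[Y]\ge1-\exp\bigl\{-\alpha\bigl(\log(\alpha^{-1})+h(\gamma)-2h(w)-C\bigr)\bigr\}.
\end{equation}

Finally, $\max_{k\le K_0}(N_{[K_0]}(k\alpha)\wedge k)/k$ is nondecreasing in $K_0$. Its limit is at least $Y$, by Proposition~\ref{prop:teams}. Lemma~\ref{lem:stop}, monotone convergence and \eqref{eq:EY} now prove (ii). \qed

\end{document}
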